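# A SHORT PROOF OF OPTIMALITY FOR THE "BET ON THE BEST" CONTROLLER IN SCALAR ADAPTIVE LQG CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bittanti and Campi (2006) showed that their "Bet On the Best" (BOB) controller almost surely attains the optimal long-term average quadratic cost for a scalar linear system with Gaussian noise, when the unknown parameter lies in a known compact set of controllable models. This paper gives a short, self-contained proof of their theorem.

The cost is compared directly with the value function of the true system, so switching between models produces no error term. The prediction errors are bounded by covering the parameter set with finitely many cells. Mean square stability and optimality then follow from a single relation. The exponent in the falsification threshold, originally restricted to $(1,2)$, may be any number greater than 1.

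**Key words.** adaptive control; LQG control; cost-biasing; long-term average cost; optimality.

## 1. Introduction: optimality through the choice of the best unfalsified model

A controller that treats its parameter estimate as exact may settle on a wrong model, one that explains the closed-loop data perfectly and still prescribes a poor feedback. Kumar and Becker (1982) proposed to counter this by favoring models with a small optimal cost. For linear quadratic Gaussian (LQG) control, the idea was developed by Kumar (1983) and Campi and Kumar (1998). The BOB principle of Campi (1997) and Bittanti and Campi (2006) is a direct form of it: among the models that the data have not falsified, act on the one with the smallest optimal cost.

The main result of Bittanti and Campi (2006), their Theorem 3, is that this rule is optimal for scalar LQG control. Their proof first establishes that the time averages of all powers of the state are bounded, through a backward construction of subspaces. It then sums the dynamic programming equations of the selected models. Since the model changes with time, a switching term appears, and a further analysis of the motion of the unfalsified sets is needed to bound it.

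The switching term recurs in later work on related controllers. Abbasi-Yadkori and Szepesvári (2011) and Mete et al. (2022) keep it small by updating the model rarely. Abeille and Lazaric (2018) prove a bound on it that allows Thompson sampling to update at every step. These papers give finite-time regret bounds for other algorithms. For the BOB controller itself, we know of no proof besides the original one.

**Aim of this paper**

We prove the theorem with no switching term, no subspace construction and no preliminary bound on moments. Two observations make this possible.

- For a scalar system, the optimal cost is also the coefficient of the value function. Choosing a model with a smaller optimal cost therefore gives an inequality at every step, with a coefficient that does not depend on time.
- If a nearby model is selected later on, that later model has passed a test that includes the present data. It thus certifies that the present prediction error is small. By compactness, only a bounded number of instants lack such a certificate.

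Beyond elementary algebra, the proof uses only the strong law of large numbers and the convergence of nonnegative martingales. The origins of the ingredients are discussed in Section 3.4.

**Plan of the paper**

Section 2 describes the problem and the controller. Section 3 contains three lemmas, the optimality theorem and a discussion.

## 2. The adaptive control setting

### 2.1. The problem

The system is

$$x_{t+1}=a^\circ x_t+b^\circ u_t+w_{t+1},\qquad t\ge1. \tag{1}$$

The state $x_t\in\mathbb R$ is observed, and the $w_t$ are i.i.d. $N(0,1)$ and independent of $x_1$. The unknown row vector $\theta^\circ=[a^\circ\ b^\circ]$ belongs to a known compact set $\Theta\subset\mathbb R^2$ on which $b\neq0$. The cost at time $t$ is $c_t:=qx_t^2+u_t^2$, with $q>0$.

For $\theta=[a\ b]\in\Theta$, let $p(\theta)$ be the positive solution of the Riccati equation and $K(\theta)$ the associated gain:

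$$p=q+\frac{a^2p}{1+b^2p},\qquad K=-\frac{abp}{1+b^2p}.$$

Thus $p(\theta)\ge q$ is the only positive root of $b^2p^2+(1-a^2-qb^2)p-q$. In particular, $p$ and $K$ are continuous on $\Theta$. Comparing coefficients gives, for all real $x$ and $u$,

$$qx^2+u^2+p(\theta)(ax+bu)^2=p(\theta)x^2+\big(1+b^2p(\theta)\big)\big(u-K(\theta)x\big)^2. \tag{2}$$

The optimal long-term average cost for a known parameter $\theta$ is $p(\theta)$ (Bertsekas (1987)). The goal is to attain $p^\circ:=p(\theta^\circ)$ without knowing $\theta^\circ$.

### 2.2. The BOB controller

Fix $s>1$ and put

$$\phi_t:=[x_t\ u_t],\qquad V_t:=\sum_{k<t}\phi_k^T\phi_k,\qquad S_t:=\sum_{k\le t}x_k^2,\qquad \mu_t:=\log^s S_{t-1}.$$

Let $\hat\theta_t$ minimize $\sum_{k<t}(x_{k+1}-\phi_k\theta^T)^2$ over $\mathbb R^2$, and write $\|v\|_t^2:=vV_tv^T=\sum_{k<t}(\phi_kv^T)^2$. The matrix $V_t$ may be singular. The choice of $\hat\theta_t$ is then immaterial, since two minimizers are at distance zero in the seminorm $\|\cdot\|_t$.

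**Adaptive control method.** At each time $t$:

1. form the unfalsified set $\mathcal U_t:=\{\theta\in\Theta:\ \|\theta-\hat\theta_t\|_t^2\le\mu_t\}$;
2. choose a minimizer $\theta_t$ of $p$ over $\mathcal U_t$;
3. apply $u_t=K(\theta_t)x_t$.

If $S_{t-1}\le1$ or $\mathcal U_t$ is empty, we allow any $\theta_t\in\Theta$ and any input with $|u_t|\le\max_\Theta|K|\,|x_t|$. Lemma 1 shows that this happens only finitely often. All choices, including the breaking of ties, are measurable functions of the observations available at time $t$.

By compactness there is a constant $L$ such that

$$\|\phi_t\|\le L|x_t|,\qquad |\phi_t\theta^T|\le L|x_t|\qquad\text{for all }t\text{ and all }\theta\in\Theta, \tag{3}$$

where $\|\cdot\|$ is the Euclidean norm.

## 3. Optimality of the BOB controller

The symbols $O(\cdot)$ and $o(\cdot)$ refer to a single sample path, and their constants may depend on the path.

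### 3.1. The true system is eventually unfalsified

By the strong law of large numbers, $\sum_{t\le N}w_{t+1}^2=N+o(N)$ almost surely (a.s.), and hence $\max_{t\le N}w_{t+1}^2=o(N)$. From (1) and (3) we have $|w_{t+1}|\le|x_{t+1}|+L|x_t|$, so $\sum_{t<N}w_{t+1}^2\le2(1+L^2)S_N$. Therefore $N=O(S_N)$ a.s. In particular, $S_N\to\infty$ and

$$\sum_{t\le N}w_{t+1}^2=N+o(S_N),\qquad \max_{t\le N}w_{t+1}^2=o(S_N),\qquad \mu_N\le\mu_{N+1}=o(S_N)\qquad\text{a.s.} \tag{4}$$

for large $N$. We shall also use the normal equations of least squares, which read

$$(\hat\theta_t-\theta^\circ)V_t=\xi_t,\qquad\text{where }\ \xi_t:=\sum_{k<t}\phi_kw_{k+1}. \tag{5}$$

The first lemma is a standard fact about least squares. Its proof is included for completeness.

**LEMMA 1.** *Almost surely there is a $t_0$ such that $S_{t-1}>1$ and $\theta^\circ\in\mathcal U_t$ for all $t\ge t_0$.*

*Proof.* For each $v\in\mathbb R^2$, the process $\exp(v\xi_t^T-\frac12vV_tv^T)$ is a martingale with mean one, because $w_{k+1}$ is standard Gaussian and independent of the past. Averaging over $v\sim N(0,I)$ gives the nonnegative martingale

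$$\det(I+V_t)^{-1/2}\exp\Big(\tfrac12\,\xi_t(I+V_t)^{-1}\xi_t^T\Big),$$

which converges and so is bounded a.s. Since $\det(I+V_t)\le(1+L^2S_{t-1})^2$, we obtain $\xi_t(I+V_t)^{-1}\xi_t^T=O(\log S_{t-1})$.

The two ordered eigenvalues of $V_t$ are nondecreasing in $t$. On each path, the nonzero eigenvalues of all the $V_t$ therefore have a common lower bound $\lambda>0$. Diagonalizing $V_t$ shows that $V_t\preceq(1+\lambda^{-1})V_t(I+V_t)^{-1}V_t$. By (5),

$$\|\hat\theta_t-\theta^\circ\|_t^2\le(1+\lambda^{-1})\,\xi_t(I+V_t)^{-1}\xi_t^T=O(\log S_{t-1})=o(\mu_t).\qquad\square$$

The rest of the argument is deterministic. We fix a path on which (4) and Lemma 1 hold. For $t\ge t_0$, both $\theta_t$ and $\theta^\circ$ lie in $\mathcal U_t$, and so

$$p(\theta_t)\le p^\circ,\qquad \sum_{k<t}\big(\phi_k(\theta^\circ-\theta_t)^T\big)^2\le4\mu_t. \tag{6}$$

### 3.2. The cost of one step

Denote the predictions of $x_{t+1}$ by the true system and by the selected model, and their difference, by

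$$m_t:=\phi_t(\theta^\circ)^T,\qquad z_t:=\phi_t\theta_t^T,\qquad e_t:=m_t-z_t.$$

Thus $x_{t+1}=m_t+w_{t+1}=z_t+e_t+w_{t+1}$. Put $\rho:=\sqrt{1-q/p^\circ}<1$.

**LEMMA 2.** *For $t\ge t_0$, we have $|z_t|\le\rho|x_t|$ and*

$$0\le c_t-p^\circ(x_t^2-m_t^2)\le2Lp^\circ|x_te_t|.$$

*Proof.* Identity (2) for $\theta^\circ$ gives $c_t\ge p^\circ(x_t^2-m_t^2)$. The same identity for $\theta_t$ gives $c_t=p(\theta_t)(x_t^2-z_t^2)$, since $u_t=K(\theta_t)x_t$. As $c_t\ge0$, the last factor is nonnegative, so by (6) we may replace $p(\theta_t)$ with $p^\circ$. Hence

$$p^\circ(x_t^2-m_t^2)\ \le\ c_t\ \le\ p^\circ(x_t^2-z_t^2). \tag{7}$$

The two bounds differ by $p^\circ(m_t+z_t)e_t$, which is at most $2Lp^\circ|x_te_t|$ by (3). The upper bound and $c_t\ge qx_t^2$ give $z_t^2\le\rho^2x_t^2$. $\square$

### 3.3. The prediction errors and the optimality theorem

It remains to show that the error in Lemma 2 is negligible on average.

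**LEMMA 3.** $\ x_{N+1}^2=o(S_N)\ $ *and* $\ \sum_{t\le N}|x_te_t|=o(S_N)$.

*Proof.* Fix $\epsilon\in(0,1-\rho)$ and partition $\Theta$ into finitely many cells, say $M$, of diameter at most $\epsilon/L$. Let $N\ge t_0$. For $t\le N$, let $\tau(t)$ be the last instant in $[1,N]$ at which the selected model lies in the same cell as $\theta_t$. Call $t\le N$ *regular* if $t_0\le t<\tau(t)$. The function $\tau$ takes at most $M$ values, so at most $t_0+M$ instants are not regular, whatever $N$ is.

For regular $t$, put $r_t:=|\phi_t(\theta^\circ-\theta_{\tau(t)})^T|$. Since $\|\theta_t-\theta_{\tau(t)}\|\le\epsilon/L$, and by (6) applied at each of the instants $\tau(t)$,

$$|e_t|\le\epsilon|x_t|+r_t,\qquad \sum_{t\text{ regular}}r_t^2\le4M\mu_N. \tag{8}$$

To bound the state, define

$$B:=|x_1|+\frac{\sqrt{4M\mu_N}+\max_{t\le N}|w_{t+1}|}{1-\rho-\epsilon},\qquad X_t:=\max\{B,|x_1|,\dots,|x_t|\}.$$

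If $t$ is regular, Lemma 2 and (8) give

$$|x_{t+1}|\le(\rho+\epsilon)|x_t|+r_t+|w_{t+1}|\le(\rho+\epsilon)X_t+(1-\rho-\epsilon)B\le X_t,$$

so $X_{t+1}=X_t$. At any other $t\le N$, (3) gives $X_{t+1}\le(L+1)X_t$. Since $X_1=B$, it follows from (4) that

$$X_{N+1}\le(L+1)^{t_0+M}B=o(\sqrt{S_N}).$$

This proves the first claim.

For the second, use (8) and the Schwarz inequality at the regular instants, and $|e_t|\le2L|x_t|$ at the others:

$$\sum_{t\le N}|x_te_t|\le\epsilon S_N+\sqrt{4M\mu_NS_N}+2L(t_0+M)X_{N+1}^2=\epsilon S_N+o(S_N).$$

As $\epsilon$ can be taken arbitrarily small, the second claim follows. $\square$

We can now prove the main result. Theorem 3 of Bittanti and Campi (2006) is the case $1<s<2$.

**THEOREM 1.** *In the setting of Section 2, for every $s>1$ and every $\theta^\circ\in\Theta$, the BOB controller satisfies*

$$\lim_{N\to\infty}\frac1N\sum_{t=1}^N\big[qx_t^2+u_t^2\big]=p(\theta^\circ)\qquad\text{a.s.}$$

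*Proof.* The instants before $t_0$ contribute $O(1)$ to any sum. By Lemmas 2 and 3,

$$\sum_{t\le N}c_t=p^\circ\sum_{t\le N}(x_t^2-m_t^2)+o(S_N).$$

Since $x_{t+1}=m_t+w_{t+1}$, the sum on the right telescopes:

$$\sum_{t\le N}(x_t^2-m_t^2)=x_1^2-x_{N+1}^2+\sum_{t\le N}w_{t+1}^2+2\sum_{t\le N}m_tw_{t+1}.$$

By Lemma 3 and (4), the first three terms add up to $N+o(S_N)$. For the last one, (5), the Schwarz inequality, Lemma 1 and (3) give

$$\Big|\sum_{t\le N}m_tw_{t+1}\Big|=\big|(\hat\theta_{N+1}-\theta^\circ)V_{N+1}(\theta^\circ)^T\big|\le\sqrt{\mu_{N+1}}\;L\sqrt{S_N}=o(S_N).$$

Therefore

$$\sum_{t\le N}c_t=p^\circ N+o(S_N). \tag{9}$$

The left side is at least $qS_N$, which forces $S_N=O(N)$. The error in (9) is thus $o(N)$, and the theorem follows. $\square$

### 3.4. Discussion

*Scope.* The proof uses only that $\mu_t=h(S_{t-1})$ for a nondecreasing function $h$ with $\log S=o(h(S))$ and $h(S)=o(S)$ as $S\to\infty$. Any such threshold may be used. The variation of $\mathcal U_t$ or $\theta_t$ from one step to the next is never estimated. This is helpful when $\Theta$ has isolated points, because a small motion of the confidence ellipsoid can then admit a model far from all those admitted before.

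We obtain mean square stability from (9). The bounds on higher moments in Theorem 2 of Bittanti and Campi (2006) are not needed and are not reproved here. Like the original theorem, ours is scalar. In higher dimension the optimal cost is the trace of the Riccati matrix, and an inequality between traces does not yield (7).

*Origins of the ingredients.* The estimate in Lemma 1 is due to Lai and Wei (1982). The proof given is the method of mixtures, in the form used by Abbasi-Yadkori et al. (2011).

Completing the square with the true Riccati solution is classical; see, for example, the lower bound in Cassel et al. (2020). Cohen et al. (2019) compare optimistic value matrices with the true one to prove stability under switching. Inequality (7) can be read as a one-step, quantitative version of the argument of Kumar and Becker (1982), that a model which matches the true closed loop and has no larger optimal cost yields an optimal feedback.

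Setting aside a bounded number of instants is an idea of Campi and Kumar (1998) and Bittanti and Campi (2006), who find these instants by means of subspaces. Lemma 3 takes them to be the last visits to the cells of a partition. This is akin to the packing argument of Ho and Doyle (2020) and to the counting of prediction errors in Russo and Van Roy (2013).
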